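\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsfonts,enumerate}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\pf}[1]{\medskip\noindent\emph{\textbf{Proof of #1.}}}

\begin{document}

\title[Cram\'er's theorem for dependent variables]{Cram\'er's theorem for unbounded dependent variables, with applications to bipower variation and Hayashi--Yoshida estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the large deviations of sums of stationary dependent variables that are only assumed to have one finite exponential moment. The class covered contains $m$-dependent and $\psi$-mixing sequences, and local functions of Gaussian sequences with a continuous positive spectral density. On the exponential scale, a sum of $n$ terms behaves like the sum of two independent quantities: a bulk, which always has a convex rate function, and a sum of boundedly many terms. For real variables this gives a necessary and sufficient condition for the large deviation principle, and shows that the Chernoff bound is always sharp along a subsequence. No differentiability or steepness is needed. We deduce the large deviation principle for the bipower variation of arbitrary functions under Cram\'er's condition, and for the Hayashi--Yoshida estimator with time-dependent coefficients and random sampling.
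\end{abstract}

\maketitle

\section{Motivation and context}

The large deviation principle (LDP, in short) completes the central limit theorem and the moderate deviation principle (MDP, in short) by giving the exponential cost of an error of fixed size. For independent variables it is Cram\'er's theorem. For dependent variables, the general theorems ask for more: bounded terms, or all exponential moments, or a uniform control of conditional laws, or a smooth and steep log-Laplace transform. Many statistics fall outside this theory. A function of quadratic growth of a Gaussian sequence, for instance, usually has only some exponential moments.

\medskip
An example shows that the difficulty is real. Let $S_n=Y_1+\dots+Y_n$, where the $Y_i$ are real and satisfy Cram\'er's condition $\EE e^{a|Y_1|}<\infty$ for some $a>0$. If they are independent and identically distributed (i.i.d.), then for $x>\EE Y_1$
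$$\PP(S_n\ge nx)\approx e^{-n\Lambda^*(x)},\qquad \Lambda^*(x)=\sup_t\{tx-\log\EE e^{tY_1}\}.$$
Now let $(N_i)$ be i.i.d., with $\PP(N_i=j!)=e^{-j!}$ for $j\ge1$ and the remaining mass at $0$, and put
\begin{equation}\label{ex1}
Y_i=N_{i+1}-N_i .
\end{equation}
This sequence is $1$-dependent and satisfies Cram\'er's condition. Since $S_n=N_{n+1}-N_1$, the quantity $n^{-1}\log\PP(S_n\ge n)$ tends to $-1$ along $n=j!$ and to $-\infty$ along $n=3\cdot j!$, and there is no LDP. The two ends of the sample are responsible.

\medskip
We prove that nothing else can go wrong. For a large class of dependent sequences, Theorem \ref{comp} reduces the large deviations of $S_n$ to a convex rate function and to the tails of $S_k$ for fixed $k$. Theorem \ref{cramer} then says exactly when Cram\'er's theorem holds.

\medskip
Recall that $(\zeta_n)$ satisfies the LDP with speed $n$ and rate function $I$ if $I$ is lower semicontinuous and
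$$\liminf_n\tfrac1n\log\PP(\zeta_n\in G)\ge-\inf_GI,\qquad \limsup_n\tfrac1n\log\PP(\zeta_n\in F)\le-\inf_FI$$
for all open $G$ and closed $F$. The rate function is good if its level sets are compact. The speed is $n$ throughout the paper.

\medskip
The question comes from the estimation of volatility. Consider on $[0,1]$ the model
\begin{equation}\label{model}
dX_{j,s}=b_{j,s}\,ds+\sigma_j(s)\,dW_{j,s}\quad(j=1,2),\qquad d\langle W_1,W_2\rangle_s=\rho(s)\,ds,
\end{equation}
with deterministic $\sigma_1,\sigma_2,\rho$. For the realised (co-)volatility, which is then a sum of independent terms when the drift vanishes, both the MDP and the LDP are known \cite{DGW,KO,DGS}. Djellout, Guillin, Jiang and Samoura \cite{DGJS} studied two estimators that are sums of $m$-dependent terms. They approached their moderate deviations through an MDP for $m$-dependent variables under a Chen--Ledoux tail condition. We treat the large deviations of the same two estimators.

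\medskip
{\bf Hayashi--Yoshida estimator.} Let $X_1$ and $X_2$ be observed along two partitions $(I^i)$ and $(J^j)$ of $(0,1]$, and write $\Delta X(I)$ for the increment of $X$ over $I$. The estimator of $\int_0^1\sigma_1\sigma_2\rho$ introduced in \cite{HY} and the two realised variances are
$$U_n=\sum_{I^i\cap J^j\ne\emptyset}\Delta X_1(I^i)\Delta X_2(J^j),\quad R_{1,n}=\sum_i\Delta X_1(I^i)^2,\quad R_{2,n}=\sum_j\Delta X_2(J^j)^2 .$$
Djellout and Yang \cite{DY1} recently treated the even--odd design by Toeplitz methods. They obtain the upper bound for $U_n$ and for $(U_n,R_{1,n},R_{2,n})$. They obtain the full LDP when the limiting cumulant function is steep, which can fail for time-dependent coefficients. They also show in \cite{DY2} that under Poisson sampling the speed drops to $\sqrt n$, so that some restriction on long durations is unavoidable.

\medskip
{\bf Generalised bipower estimator.} For real functions $g,h$, let
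$$V_n(g,h)=\frac1n\sum_i g\big(\sqrt n\,\Delta X_1(I^i)\big)\,h\big(\sqrt n\,\Delta X_1(I^{i+1})\big).$$
We write $V_n(r,q)$ when $g=|\cdot|^r$ and $h=|\cdot|^q$. The case $r+q=2$ is the one that estimates integrated variance and is used to test for jumps \cite{BNS}. It is also the case in which only some exponential moments exist. The estimator is not a quadratic form, so it cannot be diagonalised, and we know of no earlier LDP for it.

\medskip
Section 2 states the results. Section 3 derives them from Theorem \ref{comp}. The appendix reviews earlier work on dependent variables and proves that theorem.

\section{Main Results}

\subsection{Large deviations for dependent variables}

Let $(Y_i)_{i\in\ZZ}$ be a strictly stationary sequence in $\RR^{d'}$. Intervals of integers are called $\ell$-\emph{separated} if at least $\ell$ integers lie between any two of them. We use two conditions.

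\medskip
\noindent\textbf{(C1)} $\EE e^{a|Y_1|}<\infty$ for some $a>0$.

\medskip
\noindent\textbf{(C2)} For every $p>1$ there are $\ell\ge1$ and $C\ge1$ such that, for any number $\nu$ of $\ell$-separated finite intervals $B_j$ and any events $A_j\in\sigma(Y_i:i\in B_j)$,
$$C^{-\nu}\prod_{j=1}^\nu\PP(A_j)^p\le\PP(A_1\cap\dots\cap A_\nu)\le C^\nu\prod_{j=1}^\nu\PP(A_j)^{1/p}.$$

Condition (C2) is a two-sided relative of hypermixing \cite{CK}. It makes sense for sequences with values in any measurable space.

\begin{prop}\label{examples}
Condition {\rm(C2)} holds for the following stationary sequences:
\begin{enumerate}[(i)]
\item $m$-dependent sequences and $\psi$-mixing sequences;
\item Gaussian sequences with a continuous, positive definite spectral density;
\item the successive unit-time pieces of a stationary Markov process whose semigroup is hypercontractive and reverse hypercontractive.
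\end{enumerate}
It is preserved on passing from $(\zeta_i)$ to $(F(\zeta_{i-m},\dots,\zeta_{i+m}))$ with $F$ measurable, and on adjoining an independent i.i.d.\ sequence.
\end{prop}

We allow slowly varying weights and corrections at the two ends, since the estimators have both. Fix $d\times d'$ matrices $\alpha,\beta$ and a continuous function $\vp$ from $[0,1]$ to such matrices, and put
\begin{equation}\label{Sn}
S_n=\alpha Y_1+\sum_{i=1}^n\vp(i/n)Y_i+\beta Y_n=:\sum_{i=1}^na_{n,i}Y_i .
\end{equation}
The \emph{ordinary sum} is the case $\vp={\rm Id}$, $\alpha=\beta=0$. All the results of this subsection are of interest already in that case.

For finite $B\subset\ZZ$ let $Y(B)=\sum_{i\in B}Y_i$ and $T(B)=\sum_{i\in B}|Y_i|$. Let $\partial_{n,L}=[1,L]\cup(n-L,n]$. The event
$$\cQ_n(x,L,\eta)=\big\{|Y([1,n])-nx|\le\eta n,\ T(\partial_{n,L})\le\eta n\big\}$$
describes a deviation in which the ends of the sample take no part. We define the \emph{bulk rate} by
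\begin{equation}\label{I0}
I_0(x)=\sup_{L\ge1,\,\eta>0}\ \liminf_{n\to\infty}\,-\frac1n\log\PP(\cQ_n(x,L,\eta)).
\end{equation}
Conditions (C1) and (C2) are in force in the rest of this subsection.

\begin{prop}\label{bulk}
$I_0$ is a convex good rate function with minimum $0$. It is unchanged if $\liminf$ is replaced by $\limsup$ in \eqref{I0}.
\end{prop}

With ${}^*$ denoting the Legendre transform, set
$$\Lambda_0=I_0^*,\qquad \Lambda_\vp(t)=\int_0^1\Lambda_0(\vp(s)^\top t)\,ds,\qquad I_\vp=\Lambda_\vp^* .$$
Then $\Lambda_\vp$ is convex, lower semicontinuous, finite near $0$ and zero at $0$. Hence $I_\vp$ is a convex good rate function with minimum $0$, and $I_\vp^*=\Lambda_\vp$. For the ordinary sum, $I_\vp=I_0$.

For a Borel set $\Gamma\subset\RR^d$, let $\Gamma^\eps$ be its closed $\eps$-neighbourhood and put
$$\mu_{n,k}(\Gamma)=\sup_{w\in\RR^d}\ e^{-nI_\vp(w)}\,\PP\Big(w+\frac{S_k}n\in\Gamma\Big).$$
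On the exponential scale, this is the law of a variable with rate function $I_\vp$ plus an independent copy of $S_k/n$. Our main result is the following.

\begin{thm}\label{comp}
For all $\eps,R>0$ there is $k_0$ such that, for all $k\ge k_0$, all $n\ge k_0k$ and all Borel sets $\Gamma$,
\begin{align}
\PP(S_n/n\in\Gamma)&\le e^{\eps n}\mu_{n,k}(\Gamma^\eps)+e^{-Rn},\label{up}\\
\mu_{n,k}(\Gamma)&\le e^{\eps n}\,\PP(S_n/n\in\Gamma^\eps)+e^{-Rn}.\label{low}
\end{align}
\end{thm}

No regularity of the tails is assumed, and the theorem holds whether or not there is an LDP. For $d=1$, define for each sign
$$\theta_k^\pm=\liminf_{y\to\infty}\frac{-\log\PP(\pm S_k>y)}y,\qquad \bar\theta_k^\pm=\limsup_{y\to\infty}\frac{-\log\PP(\pm S_k>y)}y,$$
and $\theta_\vp^\pm=\sup\{t\ge0:\Lambda_\vp(\pm t)<\infty\}$. Note that $\theta_k^\pm=\sup\{t\ge0:\EE e^{\pm tS_k}<\infty\}$.

\begin{thm}\label{cramer}
Let $d=1$.
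\begin{enumerate}[(a)]
\item The limits $\theta^\pm=\lim_k\min(\theta_k^\pm,\theta_\vp^\pm)\in(0,\infty]$ exist. For $t\notin\{-\theta^-,\theta^+\}$, the limit
$$\Lambda(t)=\lim_{n\to\infty}\frac1n\log\EE e^{tS_n}$$
exists. It equals $\Lambda_\vp(t)$ if $-\theta^-<t<\theta^+$, and $+\infty$ otherwise.
\item Let $\Lambda^*(x)=\sup_{-\theta^-<t<\theta^+}\{tx-\Lambda(t)\}$. The large deviation upper bound holds with $\Lambda^*$, and for every open set $G$
$$\limsup_{n\to\infty}\frac1n\log\PP(S_n/n\in G)\ge-\inf_G\Lambda^* .$$
\item $(S_n/n)$ satisfies an LDP if and only if, for each of the two signs,
$$\theta^\pm=\theta_\vp^\pm\qquad\text{or}\qquad\lim_{k\to\infty}\bar\theta_k^\pm=\theta^\pm .$$
The rate function is then $\Lambda^*$.
\end{enumerate}
\end{thm}

\begin{rem}
The first alternative in {\rm(c)} says that a large jump is no cheaper at the ends of the sample than in its interior. It holds for i.i.d.\ variables. The second says that short sums have regular exponential tails. In particular, the LDP holds whenever $\bar\theta_k^\pm=\theta_k^\pm$ for all $k$. In example \eqref{ex1}, $\theta_k^\pm=1$ while $\bar\theta_k^\pm=\theta_\vp^\pm=\infty$.
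\end{rem}

\begin{cor}\label{below}
If $Y_1$ is real and bounded below, the ordinary sums $S_n/n$ satisfy the LDP with rate function $\Lambda^*$.
\end{cor}

In higher dimension we obtain the following.

\begin{thm}\label{vector}
\begin{enumerate}[(a)]
\item Suppose that, for each $k$ in an infinite set, $(S_k/n)_{n\ge1}$ satisfies an LDP with some rate function $J_k$. Then $(S_n/n)$ satisfies the LDP with the good rate function
$$I(x)=\lim_{\delta\downarrow0}\ \liminf_{k}\ \inf\{I_\vp(w)+J_k(z):|w+z-x|<\delta\}.$$
\item Suppose that, for each $t$ interior to $\{\Lambda_\vp<\infty\}$, $\EE e^{\langle t,S_k\rangle}<\infty$ for infinitely many $k$. Then $(S_n/n)$ satisfies the LDP with rate function $I_\vp$. Moreover $\frac1n\log\EE e^{\langle t,S_n\rangle}\to\Lambda_\vp(t)$ for every $t$ not on the boundary of $\{\Lambda_\vp<\infty\}$.
\end{enumerate}
\end{thm}

\begin{rem}
Let $(\xi_i)$ be Gaussian as in Proposition \ref{examples}, and let $Y_i=F(\xi_i,\dots,\xi_{i+m})$ with $F$ continuous and positively homogeneous of degree two. Then $S_k/n$ is a fixed continuous function of finitely many $\xi_i/\sqrt n$, so {\rm(a)} applies by the contraction principle. Thus every such functional satisfies the LDP. For real quadratic forms this goes back to \cite{BD2,BGR}.

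The rate function in {\rm(a)} need not be convex. Take $N_i=((Z_i^+)^2,(Z_i^-)^2)$ in \eqref{ex1}, with $Z_i$ i.i.d.\ standard normal. Then $I(1,0)=I(0,1)=\frac12$ and $I(\frac12,\frac12)=\infty$.
\end{rem}

\begin{rem}
In contrast with the independent case, {\rm(C1)} cannot be dropped from Theorem \ref{cramer}. Let $N_i$ be i.i.d., symmetric and integer valued, with $\PP(|N_i|=v)$ of order $v^{-2}$. Put $Y_i=N_i$ if $N_i\le0$, and $Y_i=\min(N_i,N_{i-1}^-,N_{i+1}^-)$ otherwise. Then $Y_i+Y_{i+1}\le0$, so for $t>0$ and even $n$ the ordinary sum satisfies $\EE e^{tS_n}\le1$. For odd $n$, the pattern $(N_0,\dots,N_{n+1})=(-v,v,\dots,v,-v)$ shows that $\EE e^{tS_n}=\infty$.
\end{rem}

\subsection{Large deviations for the Hayashi--Yoshida estimator}

We return to the model \eqref{model}, under the following conditions.

\medskip
\noindent\textbf{(C3)} The functions $\sigma_1,\sigma_2,\rho$ are continuous. The drifts are progressively measurable and bounded.

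\medskip
\noindent\textbf{(C4)} $X_j$ is observed at $0$, at $1$ and at the points of $n^{-1}\mathcal T_j$ in $(0,1)$. Here $\mathcal T_1,\mathcal T_2$ are two-sided infinite, possibly random, grids in $\RR$, independent of $(W_1,W_2)$. The distances between consecutive points of each grid lie in a fixed compact subset of $(0,\infty)$. The traces $\big((\mathcal T_1-i)\cap(-1,0],(\mathcal T_2-i)\cap(-1,0]\big)$, $i\in\ZZ$, form a stationary sequence satisfying (C2).

\medskip
This covers periodic designs, such as the even--odd design $\mathcal T_1=\ZZ$, $\mathcal T_2=\ZZ+\frac12$, and their small i.i.d.\ perturbations. Fix $r,q>0$ with $r+q=2$ and let
$$\mathbf V_n=(U_n,\,R_{1,n},\,R_{2,n},\,V_n(r,q)).$$

\begin{thm}\label{hy}
Under {\rm(C3)} and {\rm(C4)}, there is a convex lower semicontinuous function $\Lambda$, finite near $0$ and not depending on the drifts, such that $\frac1n\log\EE e^{n\langle t,\mathbf V_n\rangle}\to\Lambda(t)$ for every $t$ not on the boundary of $\{\Lambda<\infty\}$. The sequence $(\mathbf V_n)$ satisfies the LDP with the good rate function $\Lambda^*$.
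\end{thm}

\begin{rem}
For the even--odd design, this gives without steepness the full and joint LDPs that \cite{DY1} obtains under steepness. The proof shows that $\Lambda=\int_0^1\Lambda_s\,ds$, where $\Lambda_s$ corresponds to the coefficients frozen at time $s$.

Suppose that $\sigma_1,\sigma_2>0$. Without drift and given the design, $nR_{j,n}$ dominates a positive constant times a chi-square variable with order $n$ degrees of freedom. Hence $\Lambda^*$ is infinite unless its second and third arguments are positive. By contraction, the correlation estimator $U_n/\sqrt{R_{1,n}R_{2,n}}$ and the jump-test ratio $V_n(r,q)/R_{1,n}$ also satisfy the LDP.
\end{rem}

\subsection{Large deviations for bipower variation of general functions}

Now let $\sigma_1$ be constant, $b_1=0$ and $I^i=(\frac{i-1}n,\frac in]$. Then the variables $Z_i=\sqrt n\,\Delta X_1(I^i)$ are i.i.d., with a law that does not depend on $n$.

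\begin{thm}\label{bip}
Let $g,h$ be any measurable functions with $\EE e^{a|g(Z_1)h(Z_2)|}<\infty$ for some $a>0$. Then $(V_n(g,h))$ satisfies the LDP with the good rate function $\Lambda^*$ of Theorem \ref{cramer}, for the ordinary sums of $Y_i=g(Z_i)h(Z_{i+1})$.
\end{thm}

\begin{rem}
No continuity, parity or sign condition is imposed, and the proof applies to i.i.d.\ $Z_i$ of any law. The product form is essential: by example \eqref{ex1}, the statement is false for a general function of $(Z_i,Z_{i+1})$.
\end{rem}

\section{Proofs}

In this section we use Theorem \ref{comp} and Lemmas \ref{mom} and \ref{test}, which are proved in the appendix. Lemma \ref{mom} shows that $(S_n/n)$ is exponentially tight, and that the $\theta_k^\pm$ are bounded away from $0$.

By \eqref{low}, if $x=w+z$, $k\ge k_0(\eps,R)$ and $n\ge k_0k$, then
\begin{equation}\label{LB}
e^{\eps n}\,\PP(|S_n/n-x|\le2\eps)\ge e^{-nI_\vp(w)}\,\PP(|S_k/n-z|\le\eps)-e^{-Rn}.
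\end{equation}
Take $z=0$ and $k$ fixed. We find that \emph{the large deviation lower bound always holds with $I_\vp$}. In particular,
\begin{equation}\label{LB2}
\liminf_n\tfrac1n\log\EE e^{\langle t,S_n\rangle}\ge\Lambda_\vp(t)\qquad(t\in\RR^d).
\end{equation}

\pf{Theorem \ref{cramer}}
We treat the sign $+$ and omit it from the notation; the other sign is symmetric. Let $w_0$ be a zero of $I_\vp$, and put $\theta=\min(\theta_\vp,\limsup_k\theta_k)$.

\emph{Step 1: proof of (a).} For $t>0$, Chebyshev's inequality gives
$$\mu_{n,k}([x,\infty))\le e^{n(\Lambda_\vp(t)-tx)}\,\EE e^{tS_k}.$$
If $t<\theta$, the right side is finite for arbitrarily large $k$. So \eqref{up} yields
\begin{equation}\label{UB}
\limsup_n\tfrac1n\log\PP(S_n\ge nx)\le\Lambda_\vp(t)-tx\qquad(0<t<\theta,\ x\in\RR).
\end{equation}

We next obtain a bound that is uniform in $k$. Let $0<t<t'<\theta$, and choose $x\ge1$ with $t'(x+w_0-1)-\Lambda_\vp(t')\ge tx+3$. Apply \eqref{low} with $\eps=1$ and $R=tx+1$, and \eqref{UB} with $t'$. There is $n_0$ such that, for $k\ge k_0$ and $n\ge\max(k_0k,n_0)$,
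$$\PP(S_k\ge nx)\le\mu_{n,k}([x+w_0,\infty))\le e^ne^{-n(tx+2)}+e^{-Rn}\le e^{-tnx}.$$
Thus $\PP(S_k\ge y)\le e^{tx}e^{-ty}$ for all $k\ge k_0$ and $y\ge Ck$. Since $t<\theta$ was arbitrary,
\begin{equation}\label{unif}
\limsup_k\tfrac1k\log\EE e^{tS_k}<\infty\qquad(0<t<\theta).
\end{equation}
Hence $\liminf\theta_k\ge\theta$, and $\min(\theta_k,\theta_\vp)\to\theta$. In particular, $\theta_k\to\theta$ if $\theta<\theta_\vp$.

Let $0<t<\theta$. By \eqref{unif} at a slightly larger argument, the event $|S_n|>An$ contributes less than any prescribed exponential to $\EE e^{tS_n}$ when $A$ is large. Divide $[-A,A]$ into short intervals and apply \eqref{UB} to each. This gives $\limsup\frac1n\log\EE e^{tS_n}\le\Lambda_\vp(t)$, and \eqref{LB2} gives equality.

Let $t>\theta$. If $\theta=\theta_\vp$, the limit is infinite by \eqref{LB2}. If $\theta<\theta_\vp$, then $\theta_n<t$ and $\EE e^{tS_n}=\infty$ for large $n$. This proves (a).

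\emph{Step 2: proof of (b), and sufficiency in (c).} The upper bound is the usual Chernoff bound. Let $J(z)=\theta^+z$ for $z>0$, $J(z)=\theta^-|z|$ for $z<0$, and $J(0)=0$. Then
\begin{equation}\label{infc}
\Lambda^*(x)=\min_{w+z=x}\{I_\vp(w)+J(z)\}.
\end{equation}
Indeed, both sides are convex and lower semicontinuous, and both have as Legendre transform the function equal to $\Lambda_\vp$ on $[-\theta^-,\theta^+]$ and to $+\infty$ elsewhere.

Fix $x$ with $\Lambda^*(x)<\infty$ and a minimising pair $(w,z)$, say with $z\ge0$. If $z=0$, the lower bound at $x$ follows from \eqref{LB}. If $z>0$ and $\theta=\theta_\vp$, then $I_\vp(x)\le I_\vp(w)+\theta z$, because $\Lambda_\vp=\infty$ on $(\theta,\infty)$. So we may again take $z=0$.

There remains the case $z>0$ and $\theta_k\to\theta<\theta_\vp$. Write
$$\PP(|S_k/n-z|\le\eps)\ge\PP(S_k>nz)-\PP(S_k>n(z+\eps)).$$
For fixed large $k$, the last term is at most $e^{-n\theta_k(z+\eps)+o(n)}$. The first term on the right is $e^{-n\theta_kz+o(n)}$ for infinitely many $n$. Insert this in \eqref{LB} with $R$ large, and let $k\to\infty$, then $\eps\to0$. We obtain (b).

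If moreover $\bar\theta_k\to\theta$, then $\bar\theta_kz<\theta_k(z+\eps)$ for large $k$. The first term is at least $e^{-n\bar\theta_kz+o(n)}$ for all $n$, and the same argument gives the lower bound along the whole sequence.

\emph{Step 3: necessity in (c).} Suppose that an LDP holds. By (b), its rate function is $\Lambda^*$. Assume $\theta<\theta_\vp$ and fix $t\in(\theta,\theta_\vp)$. Below, $C$ and $C'$ do not depend on $x$, $k$ or $n$.

Let $x$ be large. By \eqref{infc}, $\Lambda^*(x)\le\theta(x-w_0)$. Apply the lower bound to $\{S_n>n(x-1)\}$, and then \eqref{up} with $\eps=1$. For every large $k$ and all large $n$, we get a point $w$ such that
\begin{equation}\label{nec}
e^{-nI_\vp(w)}\,\PP(S_k\ge n(x-2-w))\ge e^{-n(\theta x+C)} .
\end{equation}
Put $s=\theta-1/x>0$ and take $k$ so large that $\theta_k>s$. By Chebyshev's inequality, \eqref{nec} implies for large $n$ that
$$I_\vp(w)+s(x-2-w)\le\theta x+C+1 .$$
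Hence $I_\vp(w)-sw\le C+2+2\theta$. Since $I_\vp(w)\ge tw-\Lambda_\vp(t)$ and $t-s\ge t-\theta$, it follows that $w\le C'$. So \eqref{nec} gives $\PP(S_k\ge n(x-2-C'))\ge e^{-n(\theta x+C)}$ for all large $n$. Therefore
$$\limsup_k\bar\theta_k\le\frac{\theta x+C}{x-2-C'} .$$
Let $x\to\infty$. As $\bar\theta_k\ge\theta_k\to\theta$, we conclude that $\bar\theta_k\to\theta$.\quad$\Box$

\pf{Corollary \ref{below}}
We have $\theta_k^-=\infty$, so $\theta^-=\theta_\vp^-$. It suffices to show that $\Lambda_0(t)=\infty$ whenever $t>\theta_k^+$ for some $k$, since then $\theta^+=\theta_\vp^+$.

Choose $p>1$ with $\lambda=p\theta_k^+/t<1$. Require that a block of $k$ terms in the middle of $[1,n]$ has sum larger than $nx/t$, and that $T([1,L])$ and $T((n-L,n])$ are at most $\eta n/2$. By (C2), this has probability at least $e^{-n\lambda x+o(n)}$ for infinitely many $n$. On this event $tY([1,n])\ge n(x-C)$, because the other terms are bounded below. Lemma \ref{test} applies.\quad$\Box$

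\pf{Theorem \ref{vector}}
(a) Let $m_k(\delta)$ be the inner infimum, and $B(x,\delta)$ the open ball. The lower bound for $S_k/n$ gives
$$\liminf_n\tfrac1n\log\mu_{n,k}(B(x,\delta))\ge-m_k(\delta).$$
For the converse, cover an arbitrary level set of $I_\vp$ by finitely many closed sets of diameter $\delta$, and replace each $w$ by a minimiser of $I_\vp$ on its set. The upper bound for $S_k/n$ then gives
$$\limsup_n\tfrac1n\log\mu_{n,k}(B(x,\delta))\le-m_k(3\delta).$$
By Theorem \ref{comp},
\begin{align*}
\liminf_n\tfrac1n\log\PP(S_n/n\in B(x,2\delta))&\ge-\liminf_km_k(\delta),\\
\limsup_n\tfrac1n\log\PP(S_n/n\in B(x,\delta))&\le-\liminf_km_k(6\delta).
\end{align*}
Both right sides tend to $-I(x)$ as $\delta\to0$. This gives the weak LDP \cite[Theorem 4.1.11]{DZ}, and exponential tightness gives the full one.

(b) Let $t$ be interior to $\{\Lambda_\vp<\infty\}$. The real sum $\langle t,S_n\rangle$ has the form \eqref{Sn}, with bulk function $u\mapsto\Lambda_\vp(ut)$. The hypothesis, applied to $ut$ with $u$ slightly larger than $1$, shows that $\theta^+>1$ for this sum. Theorem \ref{cramer}(a) then gives the convergence to $\Lambda_\vp(t)$. Where $\Lambda_\vp(t)=\infty$, use \eqref{LB2}.

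The interior points suffice to compute $\Lambda_\vp^*$, so the Chernoff upper bound holds with $I_\vp$. The lower bound was noted after \eqref{LB}.\quad$\Box$

\pf{Theorem \ref{hy}}
\emph{Step 1: reduction to a sum of the form \eqref{Sn}.} Write the martingale part of $(X_1,X_2)$ as $\int A(s)\,dB_s$. Here $B$ is a planar Brownian motion independent of the design, and $A$ is continuous and lower triangular, with $A_{11}=\sigma_1$. Extend $A$ by constants outside $[0,1]$. Rescale time by $n$ and space by $\sqrt n$.

The two grids split each cell $(i-1,i]$ into a bounded number of pieces. The increments of $B$ over these pieces are the square roots of their lengths times coordinates of a standard Gaussian vector $\xi_i$ of fixed dimension. We may take $(\xi_i)_{i\in\ZZ}$ i.i.d.\ and independent of the design. In the same way, any sequence $x=(x_i)$ of such vectors defines increments $x^1(I),x^2(I)$ over each interval $I$ of either grid.

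Let $F_i(x)$ be the vector whose coordinates are, for $a,b\in\{1,2\}$,
$$\sum_I\sum_{J\cap I\neq\emptyset}x^a(I)x^b(J),\quad\sum_Ix^a(I)x^b(I),\quad\sum_Jx^a(J)x^b(J),\quad\sum_I|x^1(I)|^r|x^1(I')|^q .$$
Here $I$ and $J$ are intervals of the first and second grid, $I'$ follows $I$, and the outer sums run over the intervals with right end in $(i-1,i]$. For some fixed $m$, $F_i(x)$ depends only on $x$ and the design in the cells within distance $m$ of $i$. It is positively homogeneous of degree two in $x$. It is bounded and uniformly continuous on bounded sets, uniformly in the design.

If $A$ is frozen at time $s$, the contribution of cell $i$ to $n\mathbf V_n$ is $\vp(s)F_i(x)$, for a continuous matrix function $\vp$. Moreover, $\mathbf V_n$ is the statistic computed on the full grids from the path held constant outside $[0,1]$. For $U_n$ this is because three pairwise intersecting intervals have a common point; for $V_n(r,q)$ it is because $r,q>0$. We are thus led to
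$$S_n'=\sum_{i\in\ZZ}\vp(i/n)F_i(\xi1_{[1,n]}).$$
Let $Y_i=(F_i(\xi),Y_i^L,Y_i^R)$, where
\begin{align*}
Y_i^L&=\sum_j\big(F_j(\xi1_{[i,\infty)})-1_{\{j\ge i\}}F_j(\xi)\big),\\
Y_i^R&=\sum_j\big(F_j(\xi1_{(-\infty,i]})-1_{\{j\le i\}}F_j(\xi)\big).
\end{align*}
Only the indices $|j-i|\le m$ contribute. The sequence $(Y_i)$ satisfies (C1), and it satisfies (C2) by Proposition \ref{examples}. Put
$$S_n=\vp(0)Y_1^L+\sum_{i=1}^n\vp(i/n)F_i(\xi)+\vp(1)Y_n^R .$$
This has the form \eqref{Sn}; we still write $\vp$ for the matrix $(\vp,0,0)$. With $\Xi_n=\sum_{i=1-2m}^{n+2m}|\xi_i|^2$, we have $|S_n-S_n'|\le o(1)\,\Xi_n$, where $o(1)$ is deterministic.

Let $e_i$ be the vector of the rescaled integrals $\sqrt n\int(A(s)-A(i/n))\,dB_s$ over the pieces of cell $i$. Given the design, the $e_i$ are independent centred Gaussian vectors whose variances tend to $0$ uniformly. The drift changes each rescaled increment by $O(n^{-1/2})$. By homogeneity and uniform continuity, for each $\delta>0$,
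$$|n\mathbf V_n-S_n|\le(\delta+o(1))\,\Xi_n+C_\delta\sum_{i=1}^n|e_i|^2+C_\delta .$$
By the Cauchy--Schwarz inequality, it follows that
\begin{equation}\label{equiv}
\lim_n\tfrac1n\log\EE e^{\lambda|n\mathbf V_n-S_n|}=0\qquad\text{for all }\lambda>0 .
\end{equation}

\emph{Step 2: frozen coefficients.} Suppose $\Lambda_\vp(t)<\infty$. We claim that almost surely, for all $s\in[0,1]$ and all finitely supported $x$,
\begin{equation}\label{frozen}
\sum_i\langle t,\vp(s)F_i(x)\rangle\le\tfrac12|x|^2,\qquad\text{where }|x|^2=\sum_i|x_i|^2 .
\end{equation}
We have $\Lambda_0(\vp(s)^\top t)<\infty$ for almost every $s$. By continuity, it is enough to prove \eqref{frozen} for one such $s$ and one deterministic $x$.

Suppose that the left side is at least $v>|x|^2/2$ on a set of designs of positive probability. Translate $x$ and this set to the middle of $[1,n]$. For $z>0$, require in addition that
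$$|\xi_j-(nz/v)^{1/2}x_j|\le1\qquad\text{for all }j\in[1-2m,n+2m].$$
For large $n$ this event has probability at least $\exp(-nz|x|^2/(2v)-Cn)$, with $C$ independent of $z$. On it, $\langle\vp(s)^\top t,Y([1,n])\rangle\ge n(z-C)$, and the terms near the two ends are bounded. Lemma \ref{test} gives $\Lambda_0(\vp(s)^\top t)=\infty$, a contradiction.

\emph{Step 3: conclusion.} Let $x$ be supported in $[1,k]$ and fix an integer $D>4m$. For $0\le u<D$, obtain $x^{(u)}$ from $x$ by setting to zero the coordinates congruent to $u+1,\dots,u+2m$ modulo $D$. Then $x^{(u)}$ is a sum of blocks of length less than $D$, and no $F_i$ depends on two of them. Applying \eqref{frozen} to each block gives
$$\sum_i\langle t,\vp(i/k)F_i(x^{(u)})\rangle\le\big(\tfrac12+o(1)\big)|x|^2\qquad(k\to\infty).$$
For each $i$, $F_i(x^{(u)})=F_i(x)$ for all but $4m$ values of $u$. Averaging over $u$, we get the same bound for $x$, with an extra term $O(1/D)|x|^2$.

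As $D$ is arbitrary, $\langle t,S_k\rangle\le(\frac12+o(1))\Xi_k$ almost surely, with a deterministic $o(1)$. Hence, for $0<u<1$, $\EE e^{u\langle t,S_k\rangle}<\infty$ for all large $k$. Every interior point of $\{\Lambda_\vp<\infty\}$ is of the form $ut$, so Theorem \ref{vector}(b) applies to $S_n$.

By \eqref{equiv}, the LDP passes to $\mathbf V_n$. The limit $\Lambda=\Lambda_\vp$ of the log-Laplace transforms passes too: the upper bound at interior points follows from H\"older's inequality, and the lower bound from the LDP.\quad$\Box$

\pf{Theorem \ref{bip}}
Let $S_n$ be the ordinary sum of the $Y_i$, so that $V_n(g,h)=S_{n-1}/n$. We may assume that neither $g(Z_1)$ nor $h(Z_1)$ vanishes almost surely. Then each has some finite exponential moment, and if one is unbounded, the other has all exponential moments.

Choose $b$ such that $A=\{|g|\le b,|h|\le b\}$ has positive probability. Fix $k$ with $\theta_k^+<\infty$. We claim that for every $\delta\in(0,1)$
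\begin{equation}\label{claim}
\limsup_{y\to\infty}\frac1y\log\PP\big(S_k-b|h(Z_1)|-b|g(Z_{k+1})|>(1-\delta)y\big)\ge-\theta_k^+ .
\end{equation}
This is clear if $g(Z_1)$ and $h(Z_1)$ both have all exponential moments. Otherwise one of them is bounded. By reversing the order of the indices, we may suppose that it is $h(Z_1)$, with essential bounds $h_-\le h_+$.

The variable $S_k^*=S_{k-1}+\max(h_-g(Z_k),h_+g(Z_k))$ dominates $S_k$ and does not depend on $Z_{k+1}$. For $D$ large enough,
$$\limsup_{y\to\infty}\frac1y\log\PP(S_k^*>y,\ |g(Z_k)|\le Dy)\ge-\theta_k^+ .$$
For $b'$ large, both sets $A_\pm=\{|h-h_\pm|\le\delta/(2D),\ |g|\le b'\}$ have positive probability. Require also that $Z_{k+1}\in A_+$ if $g(Z_k)\ge0$, and $Z_{k+1}\in A_-$ otherwise. This costs a constant factor. It gives $S_k>(1-\delta/2)y$ with $g(Z_{k+1})$ bounded, and \eqref{claim} follows.

Now let $t>\theta_k^+$, and take $\delta$ with $\lambda=\theta_k^+/(t(1-\delta))<1$. Place the event of \eqref{claim}, with $t(1-\delta)y=nx$, in the middle of the sample, and require all the other $Z_i$ to lie in $A$. For infinitely many $n$ the probability is at least $e^{-n(\lambda x+C)}$. On this event $tY([1,n])\ge n(x-tb^2)$, and the terms near the ends are bounded. By Lemma \ref{test}, $\Lambda_0(t)=\infty$.

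Hence $\theta_\vp^+\le\theta_k^+$ for all $k$, that is, $\theta^+=\theta_\vp^+$. Replacing $g$ by $-g$ gives $\theta^-=\theta_\vp^-$, and Theorem \ref{cramer}(c) concludes.\quad$\Box$

\section{Appendix A}

We first recall what is known for dependent variables. For bounded terms, the LDP under mixing conditions is due to Chiyonobu and Kusuoka \cite{CK}, Bryc \cite{Br}, and Bryc and Dembo \cite{BD1}; see also \cite[Section 6.4]{DZ}. For bounded functionals of Gaussian sequences it is due to Donsker and Varadhan \cite{DV}. Truncation extends such results to terms with all exponential moments. It does not work under (C1) alone, where a single term can change the rate.

Cerf and Petit \cite{CP}, following Pfister \cite{Pf}, prove a weak LDP for unbounded, asymptotically decoupled fields. They assume a local control: each term lies in a fixed bounded set with conditional probability bounded below, given the others. This fails already for $Y_i=|Z_iZ_{i+1}|$.

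For Markov chains, Ney and Nummelin \cite{NN} and de Acosta and Ney \cite{AN} obtain lower bounds without moment conditions, and \cite{NN} has a matching upper bound when the final state is suitably confined. The rate $I_0$ is an analogue of theirs. For Gaussian quadratic forms, the influence of a few extreme eigenvalues on the rate function was identified in \cite{BD2,BGR}. Theorem \ref{comp} extends this phenomenon to nonlinear and non-Gaussian sums.

Our proof follows the subadditive method of Ruelle, Lanford, and Bahadur and Zabell \cite{BZ}, in which deviating blocks are placed side by side. The obstacle is that the terms between two such blocks may be forced to be of order $n$. Lemma \ref{glue} removes it by a pigeonhole argument over nested layers, in the spirit of De Giorgi's slicing argument in the calculus of variations.

\subsection{Gluing and cutting}

Throughout, $H(A)=-\log\PP(A)$.

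\begin{lem}\label{mom}
For every $p>1$, the constants $\ell=\ell(p)$ and $C$ in {\rm(C2)} can be chosen so that also
\begin{equation}\label{holder}
\EE\prod_{j=1}^\nu f_j\le C^\nu\prod_{j=1}^\nu\|f_j\|_p
\end{equation}
for nonnegative $\sigma(Y_i:i\in B_j)$-measurable $f_j$. Moreover, there are $c,\kappa>0$ such that
\begin{equation}\label{exp}
\EE e^{cT(G)}\le e^{\kappa|G|}\qquad\text{for all finite }G\subset\ZZ .
\end{equation}
\end{lem}

\begin{proof}
Apply (C2) with exponent $\sqrt p$ to the events $\{f_j>s_j\}$ and integrate over $(s_j)$. Since
$$\int_0^\infty\PP(f>s)^{1/\sqrt p}\,ds\le\|f\|_p\Big(1+\int_1^\infty u^{-\sqrt p}\,du\Big),$$
we obtain \eqref{holder}. For \eqref{exp}, let $\ell=\ell(2)$ and $c=a/(2\ell+2)$. Split $G$ into residue classes modulo $\ell+1$, use H\"older's inequality, and apply \eqref{holder} with $p=2$ to each class.
\end{proof}

Given $L$, a \emph{window} is an interval $W\subset[1,N]$ with more than $2L$ points. Each of its ends is declared \emph{protected} or \emph{free}. Only a left end at $1$ or a right end at $N$ may be free. Let $\partial W$ consist of the $L$ extreme points at each protected end. A \emph{window event} is an event
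$$\{|\Sigma-y|\le\delta,\ T(\partial W)\le\delta\},\qquad\Sigma=\sum_{i\in W}a_iY_i,$$
where the $a_i$ are deterministic matrices of norm at most $1$. Its probability is unchanged when $W$ is translated together with the coefficients.

\begin{lem}[Gluing]\label{glue}
For each $\eta\in(0,1)$ there are $L_\eta$ and $D_\eta$ with the following property. Let $L\ge L_\eta$, and let $W_1,\dots,W_\nu$ be disjoint windows in $[1,N]$, with complement $G$. Let $E_j$ be window events on them, with data $(\Sigma_j,y_j,\delta_j)$ and $\bar H=\sum_jH(E_j)<\infty$. Then, with probability at least $\exp(-(1+\eta)\bar H-D_\eta\nu)$,
$$\sum_j|\Sigma_j-y_j|+T(G)\le3\sum_j\delta_j+\eta\bar H+D_\eta\nu+\frac{2\kappa}c|G| .$$
\end{lem}

\begin{proof}
Choose $p\in(1,1+\eta]$ and an integer $v$ such that $\frac2c(p-\frac1p+\frac1v)\le\eta$. Let $\ell,C$ correspond to $p$, and put $L_\eta=(v+1)\ell$.

For $0\le s\le L$, let $W_j^s$ be $W_j$ with $s$ points removed at each protected end, and set
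$$A_j^s=\Big\{\Big|\sum_{i\in W_j^L}a_iY_i-y_j\Big|\le2\delta_j,\ T(W_j^s\setminus W_j^L)\le\delta_j\Big\}.$$
This event depends only on the terms in $W_j^s$. It contains $E_j$ and increases with $s$. So $f(s)=\sum_jH(A_j^s)$ is nonincreasing, with values in $[0,\bar H]$. Hence there is $s\in\{\ell,2\ell,\dots,v\ell\}$ with
$$f(s)-f(s+\ell)\le\bar H/v .$$
Let $A=\bigcap_jA_j^s$ and $G'=[1,N]\setminus\bigcup_jW_j^s$, so that $|G'|\le|G|+2v\ell\nu$. The intervals $W_j^s$ are $\ell$-separated, and (C2) gives
\begin{equation}\label{g1}
\PP(A)\ge C^{-\nu}e^{-pf(s)} .
\end{equation}

The intervals $W_j^{s+\ell}$ and the at most $\nu+1$ components of $G'$ together form an $\ell$-separated family. Also $A\subset\bigcap_jA_j^{s+\ell}$. By \eqref{holder}, \eqref{exp} and $p\le2$,
$$\EE\big[1_Ae^{cT(G')/2}\big]\le C^{2\nu+1}\exp\Big(-\frac{f(s)}p+\frac{\bar H}v+\kappa|G'|\Big).$$
By Chebyshev's inequality, $\PP(A\cap\{T(G')>y\})$ is at most half the right side of \eqref{g1} when
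$$y=\frac2c\Big[\Big(p-\frac1p+\frac1v\Big)\bar H+\kappa|G'|+(3\nu+1)\log C+\log2\Big].$$
So $A\cap\{T(G')\le y\}$ has probability at least $\frac12C^{-\nu}e^{-p\bar H}$. On this event
$$\sum_j|\Sigma_j-y_j|+T(G)\le3\sum_j\delta_j+T(G')\le3\sum_j\delta_j+y ,$$
which proves the lemma.
\end{proof}

\begin{lem}[Cutting]\label{cut}
Let $\eta\in(0,1)$, $M>0$, $\nu\ge1$, $L\ge\ell(1+\eta)$ and $L_1=3L\lceil M/\eta\rceil$. There is a constant $D$ with the following property. Let $N\le n$, and let $E$ be an event with
$$\PP(E\cap\{T([1,N])\le Mn\})\ge\PP(E)/2>0 .$$
Let $u_1<\dots<u_\nu$ be integers with $u_1\ge2L$, $u_{j+1}-u_j>L_1$ and $u_\nu+L_1\le N-2L$. For each $j=0,\dots,\nu$, prescribe coefficients $(a_i)_{i\le N}$ of norm at most $1$, with values in $\RR^{d\times d'}$ or in $\RR^{d'\times d'}$.

Then one can remove from $[1,N]$ gaps of $L$ points, one in each $(u_j,u_j+L_1]$, so that the following holds. The remaining windows $W_0,\dots,W_\nu$, protected at the ends facing a gap, carry window events $E_j$ with the prescribed coefficients, with $\delta_j=2\eta n$ and $|y_j|\le Mn$, such that:
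\begin{enumerate}[(i)]
\item $E\cap E_0\cap\dots\cap E_\nu\cap\{T([1,N])\le Mn,\ T({\rm gaps})\le\nu\eta n\}$ is not empty;
\item $\sum_jH(E_j)\le(1+\eta)(H(E)+D)$.
\end{enumerate}
\end{lem}

\begin{proof}
Divide each $(u_j,u_j+L_1]$ into $\lceil M/\eta\rceil$ zones of length $3L$. On $\{T([1,N])\le Mn\}$, one of these zones has $T\le\eta n$; take its middle third as the gap. Each $\Sigma_j/n$ then lies in the ball of radius $M$, hence within $\eta$ of a point $y_j/n$ of a fixed finite net of that ball.

The number of choices of zones and net points does not depend on $n$, $N$ or $E$. So for one choice, the event in (i) has probability at least a constant times $\PP(E)$. The windows are $L$-separated, and the upper bound in (C2) with $p=1+\eta$ gives (ii).
\end{proof}

\subsection{The bulk rate}

We start with a uniform version of the definition \eqref{I0}.

\begin{lem}\label{U}
For all $R>0$ and $\delta\in(0,1]$ there are $L_0$, $n_0$ and $\eta_0>0$ such that, for $n\ge n_0$, every $x$ is within $\delta$ of a point $w$ satisfying
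$$H(\cQ_n(x,L_0,\eta_0))\ge n\big(\min(I_0(w),R)-\delta\big).$$
\end{lem}

\begin{proof}
If $|x|>1+(R+\kappa)/c$, take $w=x$ and use \eqref{exp}. Each $w$ in the remaining ball has $L_w$ and $\eta_w\le\delta$ such that $H(\cQ_n(w,L_w,\eta_w))\ge n(\min(I_0(w),R)-\delta)$ for large $n$. Cover the ball by finitely many balls $B(w,\eta_w/2)$. Take for $L_0$ the largest $L_w$, and for $\eta_0$ the smallest $\eta_w/2$.
\end{proof}

\noindent\emph{\textbf{Proof of Proposition \ref{bulk}.}}
If $|x'-x|\le\eta/2$, then $\cQ_n(x',L,\eta/2)\subset\cQ_n(x,L,\eta)$. So $I_0$ is lower semicontinuous. By \eqref{exp}, $I_0(x)\ge c|x|-\kappa$, and $I_0$ is good.

For $M$ large, the event $\{|Y([1,n])|\le Mn,\ T(\partial_{n,L_0})\le\eta_0n\}$ has probability tending to $1$. It is covered by boundedly many events $\cQ_n(x,L_0,\eta_0)$, so Lemma \ref{U} shows that $\inf I_0=0$.

Let $x=\lambda_1x_1+\lambda_2x_2$ be a convex combination with $I_0(x_1),I_0(x_2)<\infty$, and put $v=\lambda_1I_0(x_1)+\lambda_2I_0(x_2)$. Fix $L'$ and $\eta'$. Let $\eta$ be small and $L=L_\eta$. Choose $n_i>\max(2L,D_\eta/\eta)$ such that
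$$H(\cQ_{n_i}(x_i,L,\eta))\le n_i(I_0(x_i)+\eta)\qquad(i=1,2).$$
For large $N$, place in $(L',N-L']$ a number $\lfloor\lambda_i(N-2L')/n_i\rfloor$ of disjoint translates of the $i$-th event, for $i=1,2$. The set $G$ has bounded size and contains $\partial_{N,L'}$. By Lemma \ref{glue},
$$|Y([1,N])-Nx|+T(\partial_{N,L'})\le(5+v)\eta N+O(1)$$
with probability at least $\exp(-N[(1+\eta)(v+\eta)+\eta])$. Letting $\eta\to0$, we get
$$\limsup_N\tfrac1NH(\cQ_N(x,L',\eta'))\le v .$$
This proves convexity. With $x_1=x_2$, it also proves the assertion about $\limsup$.\quad$\Box$

\begin{lem}\label{test}
Let $t\in\RR^{d'}$. Suppose there are $\lambda<1$ and $C<\infty$ such that, for all $x>0$, $L\ge1$ and $\eta>0$,
$$\limsup_n\frac1n\log\PP\big(\langle t,Y([1,n])\rangle\ge n(x-C),\ T(\partial_{n,L})\le\eta n\big)\ge-\lambda x-C .$$
Then $\Lambda_0(t)=\infty$.
\end{lem}

\begin{proof}
Suppose $\Lambda_0(t)<\infty$ and fix $x$. Apply Lemma \ref{U} with $\delta=1/(1+|t|)$ and $R$ large, and take $L=L_0$, $\eta=\eta_0$. By \eqref{exp}, up to probability $e^{-Rn}$ the event is covered by boundedly many events $\cQ_n(x',L_0,\eta_0)$ with $\langle t,x'\rangle\ge x-C$. Since $I_0(w)\ge\langle t,w\rangle-\Lambda_0(t)$, the $\limsup$ is at most $-x+C+\Lambda_0(t)+1$. This contradicts the hypothesis when $x$ is large.
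\end{proof}

\begin{lem}\label{step}
$I_\vp$ is the lower semicontinuous envelope of
$$\tilde I(w)=\inf\Big\{\int_0^1I_0(\gamma(s))\,ds:\int_0^1\vp(s)\gamma(s)\,ds=w\Big\},$$
where $\gamma$ runs over the step functions with rational jump points.
\end{lem}

\begin{proof}
The function $\tilde I$ is convex, nonnegative and not identically infinite. So it suffices to show that $\tilde I^*=\Lambda_\vp$, and the inequality $\le$ is clear.

Choose points $x_i$ such that $(x_i,I_0(x_i))$ is dense in the graph of $I_0$ over its domain. By uniform continuity of $\vp$, step functions with values in $\{x_1,\dots,x_N\}$ give
$$\tilde I^*(t)\ge\int_0^1\max_{i\le N}\big(\langle\vp(s)^\top t,x_i\rangle-I_0(x_i)\big)\,ds .$$
Let $N\to\infty$ and use monotone convergence.
\end{proof}

\subsection{Comparison with a short sum}

We now combine the two operations. To prove \eqref{up}, we remove the bulk of a long sample and glue its ends together. To prove \eqref{low}, we cut a short sample and insert bulk between its pieces.

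\pf{Theorem \ref{comp}}
By scaling, assume $\|\alpha\|+\|\beta\|+\sup\|\vp\|\le1$, and let $\eps\le1$. Put
$$M=(\kappa+R+3)/c,\qquad\delta=\eps/(4M+4).$$
By \eqref{exp}, $\PP(T([1,N])>Mn)\le e^{-(R+3)n}$ for $N\le n$. Therefore:

\medskip
\noindent$(\ast)$ an event of probability at least $e^{-(R+2)n}$ keeps at least half of its probability when intersected with $\{T([1,N])\le Mn\}$.

\medskip
There is a finite family $\mathcal G$ of step functions with rational jump points such that every $w$ with $I_\vp(w)\le R$ has a $\gamma\in\mathcal G$ satisfying
\begin{equation}\label{gamma}
\Big|\int_0^1\vp\gamma-w\Big|\le\delta,\qquad\int_0^1I_0(\gamma)\le I_\vp(w)+\delta .
\end{equation}
To see this, cover the level set by finitely many closed subsets of diameter $\delta/2$, and apply Lemma \ref{step} to a minimiser of $I_\vp$ on each.

Choose $K\ge2$ such that every $\gamma\in\mathcal G$ is constant on each $\Delta_j=(\frac{j-1}K,\frac jK)$, and such that $\|\vp(s)-\vp(s')\|\le\delta$ when $|s-s'|\le3/K$. Let $\vp_j$ be the average of $\vp$ on $\Delta_j$. Let $L_0,\eta_0$ be given by Lemma \ref{U}, applied with $\delta$ and with $R'=K(R+3)+1$ in place of $R$.

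The remaining parameters are chosen in this order: a small $\eta\le\eta_0/(3K)$; then $L=\max(L_0,L_\eta,\ell(1+\eta))$, and $L_1$ as in Lemma \ref{cut}; then $k_0$. The constants implied by $O(\cdot)$ may depend on $\eps$ and $R$, but not on $\eta,k,n,\Gamma$. We take $k_0$ so large that $k\ge4K(L_1+2L)$, and that $k$ and all the constants depending on $\eta$ are at most $\eta n$.

\medskip
\emph{Proof of \eqref{up}.} Let $E=\{S_n/n\in\Gamma\}$. We may assume $H(E)\le Rn$. By $(\ast)$, Lemma \ref{cut} applies with $N=n$ and the $K+1$ cut points
$$2L,\qquad\lfloor jn/K\rfloor\ \ (1\le j<K),\qquad n-L_1-2L .$$
We get two end windows $W_0,W_{K+1}$ of length at most $L_1+2L$, and $K$ inner windows of lengths $n_j=n/K+O(L_1)$. We prescribe the coefficients $a_{n,i}$ on the end windows, and $\Sigma_j=Y(W_j)$ on the inner ones. By (ii),
\begin{equation}\label{c1}
\sum_{j=0}^{K+1}H(E_j)\le H(E)+O(\eta n)\le(R+1)n .
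\end{equation}
On $W_j$, $1\le j\le K$, the weights are within $\delta$ of $\vp_j$. So, with $z=(y_0+y_{K+1})/n$, (i) gives
\begin{equation}\label{c2}
{\rm dist}\Big(z+\frac1n\sum_{j=1}^K\vp_jy_j,\ \Gamma\Big)\le\delta M+O(\eta).
\end{equation}

For $1\le j\le K$, the event $E_j$ is contained in a translate of $\cQ_{n_j}(y_j/n_j,L_0,\eta_0)$. Lemma \ref{U} gives $w_j$ within $\delta$ of $y_j/n_j$ such that
$$H(E_j)\ge n_j(\min(I_0(w_j),R')-\delta).$$
By \eqref{c1} and the choice of $R'$, the minimum is $I_0(w_j)$. Put $w=\frac1K\sum_j\vp_jw_j$. By Lemma \ref{step} and \eqref{c2},
\begin{gather}
nI_\vp(w)\le\frac nK\sum_{j=1}^KI_0(w_j)\le\sum_{j=1}^KH(E_j)+\delta n+O(\eta n),\label{c3}\\
{\rm dist}(w+z,\Gamma)\le\delta(M+1)+O(\eta).\label{c4}
\end{gather}

Now place $W_0$ at the beginning of $[1,k]$, and a translate of $W_{K+1}$ at its end. Apply Lemma \ref{glue} with $N=k$, noting that $|G|\le k\le\eta n$, and then $(\ast)$. With probability at least
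$$\exp\big(-H(E_0)-H(E_{K+1})-O(\eta n)\big),$$
we have $|\Sigma_0+\Sigma_{K+1}-nz|+T(G)=O(\eta n)$ and $T([1,k])\le Mn$.

On these two windows, the coefficients of $\Sigma_0$ and $\Sigma_{K+1}$ are within $\delta$ of the $a_{k,i}$, because $(L_1+2L)/k\le1/K$. Hence $|S_k/n-z|\le\delta M+O(\eta)$ on this event. By \eqref{c4}, $w+S_k/n\in\Gamma^\eps$ if $\eta$ is small. With \eqref{c3} and \eqref{c1}, we obtain
$$\mu_{n,k}(\Gamma^\eps)\ge\exp\big(-H(E)-\delta n-O(\eta n)\big)\ge e^{-\eps n}\PP(E).$$

\medskip
\emph{Proof of \eqref{low}.} We may assume $\mu_{n,k}(\Gamma)>e^{-Rn}$. Choose $w$ such that $E=\{w+S_k/n\in\Gamma\}$ satisfies
\begin{equation}\label{d1}
nI_\vp(w)+H(E)\le\min\big(Rn,\ 1-\log\mu_{n,k}(\Gamma)\big).
\end{equation}
Take $\gamma\in\mathcal G$ as in \eqref{gamma}, and let $\gamma_j$ be its value on $\Delta_j$.

By $(\ast)$, Lemma \ref{cut} applies with $N=k$, the cut points $\lfloor jk/K\rfloor$ for $1\le j<K$, and the coefficients $a_{k,i}$. We number the resulting windows $W_1,\dots,W_K$. Then
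\begin{equation}\label{d2}
\sum_jH(E_j)\le H(E)+O(\eta n),\qquad{\rm dist}\Big(w+\frac1n\sum_jy_j,\ \Gamma\Big)=O(\eta).
\end{equation}
Let $b=\lfloor(n-k)/K\rfloor$. For $1\le j\le K$, take a window $B_j$ of length $b$, carrying a translate $E_j'$ of $\cQ_b(\gamma_j,L,\eta)$. The $\gamma_j$ range over a fixed finite set. So by the $\limsup$ form of \eqref{I0}, for $k_0$ large,
$$H(E_j')\le b(I_0(\gamma_j)+\eta).$$

Place the windows in $[1,n]$ in the order
$$W_1,B_1,W_2,B_2,\dots,W_{K-1},B_{K-1},B_K,W_K .$$
All but the last are packed to the left, and $W_K$ ends at $n$. At most $K(L+1)$ points stay uncovered. By \eqref{gamma}, \eqref{d1} and \eqref{d2}, the total cost is
$$\bar H\le H(E)+nI_\vp(w)+\delta n+O(\eta n)\le(R+1)n .$$
By Lemma \ref{glue} and $(\ast)$, with probability at least $e^{-\bar H-O(\eta n)}$ we have $T([1,n])\le Mn$ and
$$\sum_j|\Sigma_j-y_j|+\sum_j|Y(B_j)-b\gamma_j|+T(G)=O(\eta n).$$

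The relative positions of the points of $W_j$, both in $[1,k]$ and in $[1,n]$, are within $1/K$ of $\Delta_j$. The same is true of $B_j$ in $[1,n]$. So the $a_{n,i}$ are within $\delta$ of the coefficients of $\Sigma_j$ on $W_j$, and within $\delta$ of $\vp_j$ on $B_j$. Hence, on this event,
$$\Big|\frac{S_n}n-\frac1n\sum_jy_j-\int_0^1\vp\gamma\Big|\le\delta M+O(\eta).$$
By \eqref{gamma} and \eqref{d2}, $S_n/n\in\Gamma^\eps$ if $\eta$ is small. By \eqref{d1}, the probability of the event is at least $e^{-\eps n}\mu_{n,k}(\Gamma)$.\quad$\Box$

\subsection{Sequences satisfying (C2)}

It remains to justify the examples.

\pf{Proposition \ref{examples}}
(i) For an $m$-dependent sequence, the events $A_j$ are independent when $\ell\ge m$. For a $\psi$-mixing sequence there is $\ell$ such that
$$\tfrac12\PP(A)\PP(B)\le\PP(A\cap B)\le2\PP(A)\PP(B)$$
whenever $A$ and $B$ depend on a past and a future that are $\ell$-separated. Conclude by induction on $\nu$.

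(ii) We use the inequalities of Chen, Dafnis and Paouris \cite[Theorem 1]{CDP}. Let $(\zeta_1,\dots,\zeta_\nu)$ be jointly centred Gaussian vectors with covariance matrix $\mathsf T$, and let $\mathsf D$ be its block diagonal part. Let $f_j\ge0$ and $u>0$. If $\mathsf T\le u\mathsf D$, then $\EE\prod f_j(\zeta_j)\le\prod\|f_j(\zeta_j)\|_u$. If $\mathsf T\ge u\mathsf D$, the reverse inequality holds.

Let $f$ be the spectral density. By Fej\'er's theorem there is a trigonometric polynomial $f_\ell$, of some degree $\ell$, with $p^{-1/2}f\le f_\ell\le p^{1/2}f$. The covariance associated with $f_\ell$ is block diagonal on $\ell$-separated intervals. Hence $p^{-1}\mathsf D\le\mathsf T\le p\mathsf D$, and (C2) follows with $C=1$.

(iii) The hypothesis means the following, for the semigroup $(P_s)$ and the stationary law. For $1<u<v<\infty$, some $P_\ell$ satisfies $\|P_\ell f\|_v\le\|f\|_u$. For $v<0<u<1$, some $P_\ell$ satisfies $\|P_\ell f\|_v\ge\|f\|_u$ for all $f\ge0$. By Jensen's inequality, both properties persist at later times.

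For an event $A$ depending on the path $\zeta$ on $[0,b]$, put $K_Af(x)=\EE_x[1_Af(\zeta_b)]$. In the first range of exponents, the inequalities of Jensen and H\"older give
$$\|K_Af\|_u\le\PP(A)^{1/u-1/v}\|f\|_v .$$
In the second range they give the reverse inequality. Iterate along $K_{A_1}P_{\ell_1}K_{A_2}\cdots K_{A_\nu}1$, whose mean is $\PP(\bigcap A_j)$, and take $u$ close to $1$ and $|v|$ large.

Finally, passing to local functions only increases $\ell$ by $2m$. To adjoin an independent i.i.d.\ sequence, condition on it and apply (C2). The conditional probabilities of the $A_j$ are independent, and Jensen's inequality for $x^p$ and $x^{1/p}$ concludes.\quad$\Box$

\end{document}
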